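\documentclass[12pt]{article}

\usepackage{latexsym,amssymb,amsmath}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{THEOREM}[section]
\newtheorem{definition}{DEFINITION}[section]
\newtheorem{remark}{REMARK}[section]
\newtheorem{example}{EXAMPLE}[section]
\newcommand{\bp}{\noindent\underline{\bf Proof}:\ }
\newcommand{\ep}{\hfill$\Box$\medskip}
\newcommand{\eps}{\varepsilon}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\bx}{{\mathbf x}}
\newcommand{\by}{{\mathbf y}}
\newcommand{\bz}{{\mathbf z}}
\newcommand{\bu}{{\mathbf u}}
\newcommand{\bv}{{\mathbf v}}
\newcommand{\bq}{{\mathbf q}}
\newcommand{\br}{{\mathbf r}}
\newcommand{\bd}{{\mathbf d}}
\newcommand{\bh}{{\mathbf h}}
\newcommand{\bk}{{\mathbf k}}
\newcommand{\bba}{{\mathbf a}}
\newcommand{\bbb}{{\mathbf b}}
\newcommand{\bbf}{{\mathbf f}}
\newcommand{\bbp}{{\mathbf p}}
\newcommand{\bbG}{{\mathbf G}}
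\newcommand{\bbH}{{\mathbf H}}
\newcommand{\bzero}{{\mathbf 0}}

\title{A short convergence proof for a continuation method for tensor
complementarity problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Han's theorem that, for a strictly semi-positive
tensor, the Kojima-Megiddo-Mizuno trajectory is bounded and its limit points
solve the tensor complementarity problem. One inequality, free of the homotopy
parameter, shows that the whole nonnegative zero set of the homotopy is
compact. One substitution turns the trajectory into a level curve of a smooth
mapping, so that its existence follows from Sard's theorem. No result from
complementarity theory is used.
\end{abstract}

\section{Introduction}
\label{intro}

Write $\bR^n_+$ and $\bR^n_{++}$ for the nonnegative and positive orthants of
$\bR^n$, and $\bR^{[m,n]}$ for the real tensors of order $m\geq 2$ and
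dimension $n$. A tensor $\cA\in\bR^{[m,n]}$ and a vector $\bq\in\bR^n$
determine the mapping
\[
\bbf(\bx)=\cA\bx^{m-1}+\bq,\qquad
(\cA\bx^{m-1})_i=\sum_{i_2,\ldots,i_m=1}^n
A_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m}.
\]
The tensor complementarity problem (TCP) asks for a vector $\bx$ with
\begin{equation}
\label{tcp}
\bx\geq\bzero,\qquad \bbf(\bx)\geq\bzero,\qquad
\langle\bx,\bbf(\bx)\rangle=0 .
\end{equation}
Two classes of structured tensors will concern us.

\begin{definition}[see {\cite[Definition 1.1]{Han}}]
\label{def}
{\rm
The tensor $\cA$ is\\
(a) strictly semi-positive if each nonzero $\bd\in\bR^n_+$ has an index $i$
with $d_i>0$ and $(\cA\bd^{m-1})_i>0$;\\
(b) strong strictly semi-positive if each pair $\bx\neq\bx'$ in $\bR^n_+$ has
an index $i$ with $(x_i-x_i')(f_i(\bx)-f_i(\bx'))>0$.
}
\end{definition}

Condition (b) does not depend on $\bq$, and the choice $\bx'=\bzero$ shows that
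it implies (a). Under (a), the solution set of (\ref{tcp}) is known to be
nonempty and compact; see Song and Yu \cite{SY} and Gowda, Luo, Qi, and Xiu
\cite{GLQX}.

Kojima, Megiddo, and Mizuno \cite{KMM} developed continuation methods for
general complementarity problems, and applied them to linear problems with
copositive-plus and $L_*$ (strictly semimonotone) matrices. Han \cite{Han}
brought their homotopy to the TCP. The main result of that paper,
\cite[Theorem 2.2]{Han}, says that under (a) the trajectory is bounded and all
its limit points give solutions. Dutta, Kumar, Deepmala, and Das \cite{DKDD}
later studied a different homotopy, in $4n$ variables, by a longer case
analysis. We know of no published simplification of Han's proof.

That proof quotes from \cite{KMM} that the trajectory exists and that the
homotopy parameter $t$ tends to $0$ along it if it is bounded. It then splits
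the range of $t$. For $t$ near $1$ it appeals to the implicit function theorem.
For the other values it uses a minimax constant $\beta(\cA)$ to derive a norm
estimate, which blows up as $t\to1$. The first of these two steps needs a
further argument (see Example \ref{ex1}).

We replace both steps by the inequality
\[
x_i\min\{f_i(\bx),b_i\}\leq a_i ,
\]
in which $\bba$ and $\bbb$ are the fixed vectors defining the homotopy. It
holds for all $t$ at once, and Definition \ref{def}(a) applies to it directly.
We also prove the two facts that Han quotes, for all $\bba\geq\bzero$.

The tools are classical. Passing to a limiting direction is the usual
normalization argument, used for solution sets in \cite[Theorem 3.3]{SY} and
\cite[Theorem 3.1]{GLQX}. Producing paths from Sard's theorem is the method of
Chow, Mallet-Paret, and Yorke \cite{CMY}. Our substitution adapts a device of
Zangwill and Garcia \cite{ZG}, who write a complementary pair as
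$(\max\{r,0\}^k,\max\{-r,0\}^k)$.

The proofs are in Section \ref{method}. Section \ref{examples} has two
examples, and Section \ref{conclusion} compares the argument with the original.

\section{The continuation method}
\label{method}

Given $\bba\in\bR^n_+$ and $\bbb\in\bR^n_{++}$, the homotopy of \cite{Han} is
\begin{equation}
\label{homotopy}
\bbH(\bx,\by,t)=
\left[\begin{array}{c}
X\by-t\bba\\
\by-(1-t)\bbf(\bx)-t\bbb
\end{array}\right],
\qquad X={\rm diag}(\bx).
\end{equation}
Put
\[
Z=\{(\bx,\by,t)\in\bR^n_+\times\bR^n_+\times[0,1]:\bbH(\bx,\by,t)=\bzero\},
\qquad Z_+=Z\cap\{t>0\}.
\]
The set $Z$ is closed. Its points with $t=0$ are exactly the triples
$(\bx,\bbf(\bx),0)$ in which $\bx$ solves (\ref{tcp}). Its only point with
$t=1$ is $\bbp^0=(\bx^0,\bbb,1)$, where $x^0_i=a_i/b_i$.

The {\em trajectory} $T$ is the connected component of $\bbp^0$ in $Z_+$. It
contains every curve in $Z_+$ that starts at $\bbp^0$, and in particular the
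initial arc called $T_\delta$ in \cite{Han}.

Below, smooth means $C^\infty$. We use three textbook facts
\cite[\S2, \S3, and Appendix]{Milnor}.
\begin{itemize}
\item[(F1)] (Sard) Almost every point of $\bR^n$ is a regular value of a given
smooth mapping from an open subset of $\bR^k$ to $\bR^n$.
\item[(F2)] Let $N$ be a smooth $(n+1)$-manifold with boundary and
$\bbG:N\to\bR^n$ a smooth mapping. If $\bbb$ is a regular value of $\bbG$ and
of $\bbG|_{\partial N}$, then $\bbG^{-1}(\bbb)$ is a smooth $1$-manifold with
boundary $\bbG^{-1}(\bbb)\cap\partial N$.
\item[(F3)] A connected smooth $1$-manifold, with or without boundary, is
diffeomorphic to a circle or to an interval.
\end{itemize}

The first theorem holds for all tensors. Apart from the degree of smoothness,
its statement is due to \cite{KMM}; see \cite[Theorem 2.1]{Han}.

\begin{theorem}
\label{path}
Let $\cA\in\bR^{[m,n]}$, $\bq\in\bR^n$, and $\bba\in\bR^n_+$. For almost every
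$\bbb\in\bR^n_{++}$ there is a homeomorphism
\begin{equation}
\label{gamma}
\gamma:(0,1]\to T,\qquad \gamma(s)=(\bu(s),\bv(s),t(s)),\qquad
\gamma(1)=\bbp^0,
\end{equation}
with $\bu$, $\bv$, and $t$ smooth. If $\bba>\bzero$, then $\gamma$ is a smooth
embedding.
\end{theorem}
\bp
Define smooth functions on $\bR$ by
\[
\varphi_i(r)=
\begin{cases}
\sqrt{a_i}\,e^{r} & \text{if } a_i>0,\\
r e^{-1/r} & \text{if } a_i=0 \text{ and } r>0,\\
0 & \text{if } a_i=0 \text{ and } r\leq0,
\end{cases}
\]
and let $\varphi(\br)=(\varphi_1(r_1),\ldots,\varphi_n(r_n))$. The mapping
$r\mapsto(\varphi_i(r),\varphi_i(-r))$ is a homeomorphism of $\bR$ onto
$\{(\xi,\eta)\in\bR^2_+:\xi\eta=a_i\}$, which is a branch of a hyperbola or the
union of two half-axes. Applying this to the pairs $(x_i,y_i/t)$, we see that
\[
\Phi(\br,t)=(\varphi(\br),\,t\varphi(-\br),\,t)
\]
is a homeomorphism of $N=\bR^n\times(0,1]$ onto the set of
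$(\bx,\by,t)\in\bR^n_+\times\bR^n_+\times(0,1]$ with $X\by=t\bba$. The
remaining equation of $\bbH=\bzero$ becomes
\[
\bbG(\br,t):=\varphi(-\br)-\frac{1-t}{t}\,\bbf(\varphi(\br))=\bbb .
\]
So $\Phi$ maps the level set $\bbG^{-1}(\bbb)\subset N$ homeomorphically onto
$Z_+$.

The mapping $\bbG$ is smooth for all $t>0$ and does not involve $\bbb$. By (F1)
and (F2), for almost every $\bbb>\bzero$ this level set is a smooth
$1$-manifold whose boundary is its part in $\{t=1\}$, namely the single point
$\Phi^{-1}(\bbp^0)$. The component of that point has exactly one boundary
point, so by (F3) it is the image of $(0,1]$ under a diffeomorphism. Composing
with $\Phi$ gives $\gamma$. If $\bba>\bzero$, then $\Phi$ has a smooth left
inverse, given by $r_i=\log(x_i/\sqrt{a_i})$, and so $\gamma$ is a smooth
embedding.
\ep

We come to Han's main theorem, with the trajectory replaced by all of $Z$ in
the boundedness assertion.

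\begin{theorem}
\label{main}
Let $\cA\in\bR^{[m,n]}$ be strictly semi-positive, $\bq\in\bR^n$, and
$\bba\in\bR^n_+$. For every $\bbb\in\bR^n_{++}$ the set $Z$ is compact, and
hence $T$ is bounded. For $\bbb$ as in Theorem \ref{path}, we have $t(s)\to0$
as $s\to0$. Moreover, $(\bu(s),\bv(s))$ has limit points as $s\to0$, and each
has the form $(\bx_*,\bbf(\bx_*))$ with $\bx_*$ a solution of (\ref{tcp}).
\end{theorem}
\bp
On $Z$, the number $y_i$ lies between $f_i(\bx)$ and $b_i$, and
$x_iy_i\leq a_i$. Hence
\begin{equation}
\label{key}
x_i\min\{f_i(\bx),b_i\}\leq a_i,\qquad i=1,\ldots,n.
\end{equation}
Suppose that $\|\bx^k\|\to\infty$ along a sequence in $Z$. We may assume that
$\bx^k/\|\bx^k\|$ converges to a unit vector $\bd\geq\bzero$. Choose $i$ with
$d_i>0$ and $(\cA\bd^{m-1})_i>0$. These two numbers are the limits of
$x^k_i/\|\bx^k\|$ and $f_i(\bx^k)/\|\bx^k\|^{m-1}$, so both $x_i^k$ and
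$f_i(\bx^k)$ tend to $+\infty$. As $b_i>0$, this contradicts (\ref{key}). Thus
$\bx$ is bounded on $Z$, so is $\by=(1-t)\bbf(\bx)+t\bbb$, and $Z$ is compact.

Let $\eps>0$. Being a component, $T$ is closed in $Z_+$, so
$T\cap\{t\geq\eps\}$ is compact. Its image under $\gamma^{-1}$ is a compact
subset of $(0,1]$, which means that $t(s)<\eps$ for all small $s$. Therefore
$t(s)\to0$. By compactness, $\gamma(s)$ has limit points as $s\to0$, and they
all lie in $Z\cap\{t=0\}$.
\ep

This completes the proof of the main theorem. The rest of the section gives
two consequences.

\begin{remark}
\label{limit}
{\rm
The limit point in Theorem \ref{main} is unique. Indeed, a semialgebraic set
has finitely many connected components, each of them semialgebraic
\cite[Theorem 2.4.5]{BCR}. So $T$ is semialgebraic. If a coordinate function
$g$ satisfied
$\liminf_{s\to0}g(\gamma(s))<c<\limsup_{s\to0}g(\gamma(s))$, then
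$\{s:g(\gamma(s))>c\}$ would have infinitely many components. This is
impossible, because that set is homeomorphic to the semialgebraic set
$T\cap\{g>c\}$. Such uses of real algebraic geometry for central paths go back
to Kojima and coauthors; see \cite[Remark 1]{BM}.
}
\end{remark}

Now let $\cA$ be strong strictly semi-positive, and let $\bba,\bbb>\bzero$ be
arbitrary. First, $Z$ has at most one point at each level $t\in[0,1]$. We know
this for $t=1$. If $(\bx,\by,t)$ and $(\bx',\by',t)$ are in $Z$ and $t<1$, then
nonnegativity and $x_iy_i=x_i'y_i'$ give
\[
(1-t)(x_i-x_i')(f_i(\bx)-f_i(\bx'))=(x_i-x_i')(y_i-y_i')\leq0
\quad\text{for all } i.
\]
By Definition \ref{def}(b), $\bx=\bx'$, and then $\by=\by'$.

Second, with $\bz=(\bx,\by)$, the matrix $D_{\bz}\bbH$ is nonsingular on $Z_+$.
There we have $\bx,\by>\bzero$, and a vector $(\bh,\bk)$ in the kernel
satisfies $y_ih_i+x_ik_i=0$ and $\bk=(1-t)D\bbf(\bx)\bh$. Hence
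\[
(1-t)\,h_i\,(D\bbf(\bx)\bh)_i=-y_ih_i^2/x_i<0
\quad\text{whenever } h_i\neq0 .
\]
If $\bh\neq\bzero$, then for small $\eps>0$ the point $\bx'=\bx+\eps\bh$ is
positive and $(x_i'-x_i)(f_i(\bx')-f_i(\bx))\leq0$ for all $i$, against
Definition \ref{def}(b). So $\bh=\bzero$, and then $\bk=\bzero$.

The set of levels $t\in(0,1]$ attained on $Z$ contains $1$. It is closed in
$(0,1]$ because $Z$ is compact, and open by the implicit function theorem.
Hence $Z_+$ is the graph of a smooth function $\bz(t)$ on $(0,1]$, and $T=Z_+$.
Differentiating $\bbH(\bz(t),t)=\bzero$ gives
\begin{equation}
\label{ivp}
\frac{d\bz}{dt}=-(D_{\bz}\bbH)^{-1}D_t\bbH,\qquad \bz(1)=(\bx^0,\bbb).
\end{equation}
The right-hand side is smooth near $T$, so (\ref{ivp}) has no other solution.
Finally, $Z$ is compact and has at most one point at level $0$, so $\bz(t)$
converges as $t\to0$. We have obtained \cite[Theorem 2.3]{Han}, with ``every
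$\bbb$'' in place of ``almost every $\bbb$''.

\begin{theorem}
\label{strong}
Let $\cA\in\bR^{[m,n]}$ be strong strictly semi-positive and $\bq\in\bR^n$. For
all $\bba,\bbb\in\bR^n_{++}$, the trajectory $T$ is the graph of a bounded
smooth function $\bz(t)$, $0<t\leq1$, which is the unique solution of
(\ref{ivp}). As $t\to0$, it tends to $(\bx_*,\bbf(\bx_*))$, where $\bx_*$ is
the only solution of (\ref{tcp}).
\end{theorem}

\section{Examples}
\label{examples}

Numerical experiments with the method are reported in \cite{Han}. The two
examples here have $n=1$ and can be checked by hand.

\begin{example}
\label{ex1}
{\rm
The proof of \cite[Theorem 2.2]{Han} begins by identifying the part of $T$ with
$t\geq1-\delta$ with the local arc $T_\delta$ supplied by the implicit function
theorem. This does not follow from that theorem alone. Take $f(x)=-x^{m-1}$ and
$a=b=1$. Then $D_{\bz}\bbH(\bbp^0)$ is nonsingular, and $T$ is the curve
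\[
t=\frac{x^m}{x^m+x-1},\qquad y=\frac{t}{x},\qquad 1\leq x<\infty .
\]
It is bounded on each region $t\leq1-\delta$, yet it escapes to infinity with
$t\to1$.

This tensor is not strictly semi-positive. The example shows that the
hypothesis on $\cA$ must be used near $t=1$ as well. Under that hypothesis,
Theorem \ref{main} justifies the identification for small $\delta$: by
compactness, all points of $Z$ with $t$ near $1$ are near $\bbp^0$.
}
\end{example}

\begin{example}
\label{ex2}
{\rm
Take $f(x)=x^{m-1}-1$, $a=0$, and $b=1$. Then $T$ consists of the two arcs
\[
\begin{array}{lll}
x=0, & y=2t-1, & 1/2\leq t\leq1,\\[3pt]
x=\left(\dfrac{1-2t}{1-t}\right)^{1/(m-1)}, & y=0, & 0<t\leq1/2,
\end{array}
\]
and leads to the solution $x_*=1$. The arcs meet at a corner, which the smooth
parametrization (\ref{gamma}) passes with zero velocity. So the condition
$\bba>\bzero$ cannot be dropped from the last assertion of Theorem \ref{path}.
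}
\end{example}

\section{Concluding Remarks}
\label{conclusion}

If the results of \cite{KMM} are taken as known, as they are in \cite{Han},
then the first paragraph of the proof of Theorem \ref{main} is the entire
argument. It needs no Jacobian, no local arc, no division of the range of $t$,
and no constant $\beta(\cA)$. The substitution $\Phi$ removes the dependence on
\cite{KMM} too, and it treats zero and positive entries of $\bba$ together. The
main theorem then rests only on Definition \ref{def}(a) and the facts
(F1)--(F3).

\end{document}
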